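# The path-coupling condition and Systematic Scan

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study heat-bath Glauber dynamics on finite spin systems. If $\alpha''$, the total influence of a site in any given context, is bounded below 1, then path coupling shows that random updates mix rapidly. Dyer, Goldberg and Jerrum proved that systematic scan mixes rapidly under the stronger Dobrushin–Shlosman condition, and asked whether a bound on $\alpha''$ would suffice. We show that their theorem does not extend to $\alpha''$. For an absolute constant $\gamma>0$ and every large $n$, we construct a strictly positive distribution on $\{0,1,2\}^n$ whose heat-bath updates have $\alpha''\le 1-\gamma$. Random updates therefore mix in $O(n\log n)$ steps, but each of the $n!$ scan orders has worst-case mixing time $e^{\Omega(n)}$. The example has long-range interactions and, unavoidably, some doubly exponentially small probabilities. As a complement, we show that heat-bath scan for a strictly positive distribution mixes in $O(\log n)$ scans when $\alpha''$ is bounded below $1/2$.

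## 1 Introduction

Let $[n]$ be a set of *sites*, $C$ a finite set of *spins*, and $\pi$ a strictly positive distribution on the set $\Omega^+=C^n$ of *configurations*. We use the notation of Dyer, Goldberg and Jerrum [3]. Thus $x\to^j c$ is the configuration $x$ with the spin at site $j$ replaced by $c$, and $S_j$ is the set of pairs of configurations that differ at most at $j$.

Let $\mu_j(x,\cdot)$ be the conditional distribution under $\pi$ of the spin at $j$, given the other spins of $x$. The *heat-bath* update $P^{[j]}$ redraws this spin from $\mu_j(x,\cdot)$. The *random-update* chain $\mathcal M$ has transition matrix $P=\frac1n\sum_jP^{[j]}$. Given an order $j_1,\dots,j_n$ of the sites, the *systematic scan* $\mathcal M_\to$ has transition matrix $P_\to=P^{[j_1]}\cdots P^{[j_n]}$. For either chain, the mixing time $\tau(\cdot,\varepsilon)$ is the number of transitions needed to come within total variation distance $\varepsilon$ of $\pi$ from every initial configuration.

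There are two natural ways to measure the total influence of a site:
$$
\alpha'=\max_i\sum_j\max_{(x,x')\in S_i}\mathrm{d_{TV}}(\mu_j(x,\cdot),\mu_j(x',\cdot)),
$$
$$
\alpha''=\max_i\max_{(x,x')\in S_i}\sum_j\mathrm{d_{TV}}(\mu_j(x,\cdot),\mu_j(x',\cdot)).
$$
The second uses the same context for every $j$, so $\alpha''\le\alpha'$. It is the quantity that arises in the path-coupling method of Bubley and Dyer [2], which gives $\tau(\mathcal M,\varepsilon)=O(\frac{n}{1-\alpha''}\log(n/\varepsilon))$ when $\alpha''<1$.

Theorem 1 of [3] shows that every scan order mixes in $O(\log n)$ scans when $\alpha'$ is bounded below 1. That paper also shows that $\alpha''$ can be much smaller than $\alpha'$, and asks whether bounds on $\alpha''$ imply rapid mixing of systematic scan.

Hayes [7] and Dyer, Goldberg and Jerrum [4] extended the theorem to other norms of the matrix of influences. These conditions still maximise over the context separately for each pair of sites. More recently, Blanca and Rafid [1] obtained $O(\log n)$ scans from approximate tensorization of entropy, under assumptions which include bounded degree and bounded marginals.

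In the other direction, Observation 13 of [3] gives a scan that is not ergodic although random updates mix rapidly. Its updates are not heat-bath, and it has $\alpha''=2$. For heat-bath updates, Roberts and Rosenthal [10] and He, De Sa, Mitliagkas and Ré [8] gave polynomial separations between the two chains. Gaitonde and Mossel [5, Theorem 1.1] proved the general bound
$$
\tau(\mathcal M_\to,\varepsilon)=O\!\left(n\,\tau(\mathcal M,1/4)\log\frac1{\varepsilon\pi_{\min}}\right),\tag{1}
$$
where $\pi_{\min}=\min_x\pi(x)$. Unlike (1), the bounds of [2] and [3] do not involve $\pi_{\min}$.

Our main result is that $\alpha'$ cannot be replaced by $\alpha''$ in the theorem of [3], even for heat-bath updates with three spins, and even if we may choose the scan order.

**Theorem 1** *There are absolute constants $\gamma,c_0>0$ such that, for every sufficiently large $n$, there is a strictly positive distribution $\pi$ on $\{0,1,2\}^n$ whose heat-bath updates satisfy $\alpha''\le1-\gamma$ and, for every scan order,*
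$$\tau(\mathcal M_\to,1/4)\ge e^{c_0n}.$$

The slow initial configuration depends on the order, and the interactions are not local. By (1), any example with these properties must have $\pi_{\min}$ doubly exponentially small.

Our constant $\gamma$ is small and we do not optimise it. The following complementary bound shows that it cannot exceed $1/2$.

**Proposition 2** *For heat-bath updates of a strictly positive distribution with $\alpha''<1/2$, every scan order and every $x$ satisfy $\mathrm{d_{TV}}(P_\to^t(x,\cdot),\pi)\le 2n(2\alpha'')^t$.*

Thus the critical value of $\alpha''$ for rapid mixing of heat-bath scan lies in $[1/2,1)$. Determining it remains open.

Here is an informal account of the example. We build a machine that reads a time from the configuration and prepares the conditional distributions of the sites that the scan is about to visit. The resulting spin changes advance the time. One spin change may move the conditional distributions by a total of at most $\alpha''$. Forcing a site from 0 to 1 and back costs total variation 2 and produces two spin changes, so such sites can at best break even, at $\alpha''=1$.

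With three spins we can take a site through the distributions
$$(1,0,0),\quad(0,\tfrac12,\tfrac12),\quad(\tfrac12,\tfrac12,0),\quad(1,0,0).$$
This also costs 2, but updating after each step produces $2\frac14$ changes on average. Part of this surplus can be collected if other sites have noted where the spins 2 were. The difficulty is to collect it using the conditional distributions of a single $\pi$, while controlling the influences in every context.

Section 2 gives a criterion for update rules to be limits of heat-bath updates. Section 3 constructs an amplifier which collects the surplus. Section 4 connects the amplifiers to a clock whose losses are smaller than the surplus. Section 5 bounds $\alpha''$, and Section 6 completes the proof of Theorem 1. Proposition 2 is proved in Section 7.

## 2 Heat-bath updates as a limit

A *rule* consists of a function $U:\Omega^+\to\mathbb R$ and a *base distribution* $b_v(x,\cdot)$ on $C$ for every site $v$ and configuration $x$. Its update distributions are
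$$\nu_v(x,c)\ \propto\ b_v(x,c)\exp U(x\to^vc).\tag{2}$$
A *move* goes from $x$ to $x\to^vc$, where $b_v(x,c)>0$. A *cycle* is a closed sequence of moves. We will often use the following observation:

> If $b_v(x,c)=0$ for every $x$ on a cycle, then $1[x_v=c]$ is constant on that cycle.

Indeed, if $v$ lost the spin $c$ it could not regain it. The next lemma is a form of the usual zero-temperature limit.

**Lemma 3** *Suppose that (i) $b_v(x,\cdot)$ does not depend on $x_v$, and (ii) every $b_v$ is constant on every cycle. Then there are strictly positive distributions $\pi_k$ whose single-site conditional distributions converge to the $\nu_v$ as $k\to\infty$.*

*Proof.* Let $Q(x)$ be the number of configurations reachable from $x$ by zero or more moves. Put
$$W(x)=e^{U(x)}\prod_{v:\,b_v(x,x_v)>0}b_v(x,x_v),\qquad \pi_k(x)\propto W(x)2^{-kQ(x)}.$$
Fix $x$ and $v$. By (i), the configurations $x\to^vc$ with $b_v(x,c)>0$ lie on a common cycle. They have the same value of $Q$ and, by (ii), the same base distributions at all sites. Their weights $W$ are therefore proportional to (2).

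If $b_v(x,c')=0$, then $x\to^vc'$ has a move to these configurations. By (ii) and the observation above, it cannot be reached from them. Its value of $Q$ is strictly larger, so its conditional probability tends to 0. □

From now until Section 7, $C=\{0,1,2\}$. A site is *idle* if its base distribution is $(1,0,0)$. We write $\|\cdot\|$ for half the $\ell_1$ norm. Every function that we differentiate is Lipschitz, and statements about derivatives hold almost everywhere. The constants in $O(\cdot)$ are absolute.

## 3 An amplifier

### 3.1 Gauges

A *gauge* compares a statistic $D(x)$ with the value that it ought to have at time $t$. It is specified by $D$, a time interval called its *slot*, an initial and a final value, and a *margin* $\sigma$. The nominal value $\bar D(t)$ equals the initial value before the slot and the final value after it, and is linear on the slot. The *weight* and *error* of the gauge are
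$$w(t)=\max\{0,\,1-\mathrm{dist}(t,\text{slot})/\sigma\},\qquad e(t,x)=w(t)\,(\bar D(t)-D(x)).$$
Since $w=1$ on the slot,
$$\partial_t(we)=\partial_t\bar D+2e\,\partial_tw.\tag{3}$$

### 3.2 Definition of the amplifier

An amplifier has $4N$ sites $G_i,H_i,Z^1_i,Z^2_i$ $(i\in[N])$. We use the same letters for their spins. It is controlled by a *local time* $s\in[-25,50)$ and two *amplitudes* $A,\hat A\in[0,1]$, which are free parameters in this section.

Each site has a *schedule*, which is a distribution depending on $s$. It is linear between the times in the following table, and is $(1,0,0)$ before the first and after the last.

| Site | Schedule |
|---|---|
| $G_i$ | $(1,0,0)$ at $-17$; $(0,\frac12,\frac12)$ at $-16$ and $3$; $(\frac12,\frac12,0)$ at $4$ and $12$; $(1,0,0)$ at $13$ |
| $H_i$ | $(1,0,0)$ at $4$; at $5$ and $8$, $(0,\frac12,\frac12)$ if $G_i=2$ and $(0,1,0)$ otherwise; $(1,0,0)$ at $9$ |
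| $Z^1_i$ | $(1,0,0)$ at $1$; $(0,1,0)$ at $15$ and $21$; $(1,0,0)$ at $22$ |
| $Z^2_i$ | $(1,0,0)$ at $0$; $(0,1,0)$ at $18$ and $21$; $(1,0,0)$ at $22$ |

The base distribution is $A$ times the schedule plus $(1-A)(1,0,0)$, except that the sites $H_i$ use $\hat A$ in place of $A$.

Let $g(s)$ be 0 for $s\le8$, be 1 for $s\ge9$, and be linear in between. Define
$$y=\frac1N\sum_i1[G_i=0]\,\bigl(1-g(s)1[H_i=2]\bigr),\qquad z_j=\frac1N\sum_i1[Z_i^j=1].$$
For $0\le s\le18$, let $p_j(s)$ be the scheduled probability of spin 1 at $Z^j_i$, and let $\chi_j=p_j(1-p_j)$. We need three more functions of $s$.

- The function $u$ is 0 outside $[1,15]$, is 1 on $[2,14]$, and is linear on $[1,2]$ and $[14,15]$.
- The function $a$ equals $u/\chi_1$ on $(1,15)$. It has limit 14 at both ends. Extend it linearly to reach 0 at $s=0$ and $s=16$, and set it to 0 elsewhere.
- The function $f$ is 0 outside $[1,17]$. It has slope $-\kappa$ on $[1,15]$, is constant on $[15,16]$, and returns linearly to 0 on $[16,17]$. The absolute constant $\kappa$ is chosen below, and depends only on $a$, $g$ and the schedules.

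For a small constant $\eta>0$, set
$$U=\eta NA\left(a\,yz_1+\frac f{\chi_2}z_1z_2-\frac{f\chi_1}{2\chi_2^2}z_2^2\right)\tag{4}$$
for $0<s<18$, and $U=0$ otherwise. The coefficients are bounded Lipschitz functions of $s$. The distributions $\nu_v$ are given by (2).

The first term of (4) lets changes at the sites $G_i$ do some of the work of moving the sites $Z^1_i$. It also acts back on the $G_i$ and $H_i$, and the other two terms pay for that.

Finally, the amplifier has the following gauges, all with margin 1.

| Statistic | Slot | Initial value | Final value |
|---|---|---|---|
| fraction of $i$ with $G_i=0$ | $[-15,-14]$ | $1$ | $0$ |
| $\frac1N\sum_i1[G_i=2]\,(1-\frac{5\eta}4 1[H_i\ne2])$ | $[10,11]$ | $\frac12-\frac{5\eta}{16}$ | $0$ |
| fraction with $G_i=1$ | $[35,36]$ | $\frac12$ | $0$ |
| fraction with $H_i=0$ | $[6,7]$ | $1$ | $0$ |
| fraction with $H_i\ne0$ | $[31,32]$ | $1$ | $0$ |
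| fraction with $Z^j_i=0$, for each $j=1,2$ | $[19,20]$ | $1$ | $0$ |
| fraction with $Z^j_i\ne0$, for each $j=1,2$ | $[44,45]$ | $1$ | $0$ |
| $y/2$ | $[1,2]$ | $0$ | $0$ |
| $y/2$ | $[14,15]$ | $\frac3{16}$ | $\frac3{16}$ |
| $z_1/2$ | $[16,17]$ | $0$ | $0$ |

Note that $g$ is constant wherever a gauge for $y$ has positive weight. The total fall of the nominal values is
$$h=8-\tfrac{5}{16}\eta.$$

### 3.3 The amplifier has a surplus

**Lemma 4** *If $\eta$ is a sufficiently small absolute constant, then the following hold in every configuration.*

*(a) Each $\nu_v$ is an $O(1)$-Lipschitz function of $(s,A,\hat A)$.*

*(b) If $A=\hat A=1$, then*
$$\frac1N\sum_v\|\partial_s\nu_v\|\le V_0(s)+O\Bigl(\sum_{\rm gauges}|e|\Bigr)+O(1/N).$$
*Here $V_0$ does not depend on the configuration, it is constant between consecutive integers, and its 75 values sum to at most $h-\eta/20$.*

*(c) Change one spin. Let $I$ be the sum of the resulting total variation changes in the $\nu_v$, and let $J=N\sum_{\rm gauges}w^2|\Delta D|$. Then $I\le3/4$. If $A=\hat A=1$, then either $I=0$ and $J\le1$, or $I+J\le1-\eta/5$.*

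*(d) If $A=\hat A=1$, the statistic of any gauge with positive weight is a function of indicators $1[x_v=c]$ for which $c$ has base probability zero at $v$, at this local time, in every configuration.*

*Proof.* The effect of $U$ is to multiply the base probability of one spin by $e^\vartheta$, and then to renormalise. The tilts $\vartheta$ are
$$
\begin{array}{ll}
\eta A\,az_1(1-g1[H_i=2])&\text{on spin 0 at }G_i,\\
-\eta A\,az_1g\,1[G_i=0]&\text{on spin 2 at }H_i,\\
\eta A\,(ay+fz_2/\chi_2)&\text{on spin 1 at }Z^1_i,\\
\eta A\,\bigl(fz_1/\chi_2-f\chi_1(z_2\pm\frac1{2N})/\chi_2^2\bigr)&\text{on spin 1 at }Z^2_i.
\end{array}
$$
This proves (a). Part (d) follows by comparing the two tables. When a base distribution is a point mass, the spin is determined by the indicators of the other two spins.

For (b), first ignore the tilts. Each of the four schedules has constant speed between consecutive integers, and travels total distance 2. This contributes 8 to the sum of the values of $V_0$.

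The tilts at $G_i$ and $H_i$ have no effect unless $3\le s\le13$. These tilts and their derivatives are bounded by a constant times $\eta z_1$, and they do not involve $f$. We can therefore choose $\kappa$ so that, for all $\eta\le1$, they increase $\|\partial_s\nu_{G_i}\|+\|\partial_s\nu_{H_i}\|$ by at most $\kappa\eta z_1$.

For $0<s<18$, the probability of spin 1 at $Z_i^j$ is
$$\frac{p_je^\vartheta}{1-p_j+p_je^\vartheta}=p_j+\chi_j\vartheta+\vartheta^2\,\Theta(p_j,\vartheta),$$
where $\Theta$ is smooth, and $\vartheta$ and $\partial_s\vartheta$ are $O(\eta)$. This probability is constant where $p_j\in\{0,1\}$. Elsewhere $\partial_sp_j\ge1/18$, so it is increasing if $\eta$ is small. We may thus add the two derivatives without taking absolute values. The terms in $z_2$ cancel, and $\chi_1a=u$, so
$$\|\partial_s\nu_{Z_i^1}\|+\|\partial_s\nu_{Z_i^2}\|=\partial_s(p_1+p_2)+\eta\,\partial_s(uy+fz_1)+O(\eta^2)+O(1/N).$$
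Now $u\,\partial_sy\le0$. On $[1,15]$ we have $\eta z_1\partial_sf=-\kappa\eta z_1$, which pays for the tilts at $G_i$ and $H_i$. The remaining first-order terms are
$$\eta y\ \text{ on }[1,2],\qquad-\eta y\ \text{ on }[14,15],\qquad14\kappa\eta z_1\ \text{ on }[16,17].$$
By the last three gauges, these equal $0$, $-3\eta/8$ and $0$, up to $O(\sum|e|)$. The values of $V_0$ therefore sum to
$$8-\tfrac38\eta+O(\eta^2)=h-\tfrac1{16}\eta+O(\eta^2),$$
which proves (b).

For (c), a change of one spin alters at most one tilt by $O(\eta)$, and the others by $O(\eta/N)$. It alters a base distribution only if the changed site is $G_i$ and $4<s<9$. In that case the base distribution of $H_i$ moves by at most $1/2$, and $J=0$. So $I\le\frac12+O(\eta)$ in that case, and $I=O(\eta)$ in all others. This proves (c) whenever $J\le1/2$. There are three ways to have $J>1/2$, and in each of them only one gauge contributes.

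1. The gauge has slot $[-15,-14]$, $[19,20]$, $[31,32]$, $[35,36]$ or $[44,45]$. Then $U=0$, so $I=0$ and $J\le1$.
2. The site is $H_i$ and $5<s<8$. Then $g=0$, so $U$ does not depend on $H_i$. Again $I=0$ and $J\le1$.
3. The site is $G_i$ and $9<s<12$. Here $g=1$ and $H_i$ is idle. If $H_i=2$ then $U$ does not depend on $G_i$, so $I=0$ and $J\le1$. Otherwise $J\le1-5\eta/4$, and only the distributions at the $N$ sites of type $Z^1$ change. Each of their tilts changes by at most $\eta a/N$, so
$$I\le\eta a(\chi_1+O(\eta))=\eta+O(\eta^2).$$
Hence $I+J\le1-\eta/5$. □

## 4 The spin system

Fix $\eta$ as in Lemma 4. Choose a large integer $\Lambda\ge16$, and then an integer $L$ such that $\lambda=\Lambda/L\le\eta/100$. Put
$$\beta=1-\frac{\eta}{100(\Lambda+8)}.$$
Next choose $\delta>0$ sufficiently small, and then $\zeta>0$ sufficiently small with $1/\zeta$ an integer. All of these are absolute constants.

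The parameter $N$ is a large multiple of $L$. We put $m=\lambda N$ and $T=\lfloor e^{\zeta^2N}\rfloor$. We write $o(1)$ for a quantity that can be made arbitrarily small, uniformly in the configuration, by taking $\delta$ small and then $N$ large.

### 4.1 The machine and its placements

The *machine* consists of 75 amplifiers and a clock. At time $t$, amplifier $k\in[75]$ has local time $s\equiv t-k\pmod{75}$. So at a non-integer time, exactly one local time lies between each pair of consecutive integers in $[-25,50]$.

The *update times* of $G_i$, $H_i$ and $Z_i^j$ are the times at which their local time is congruent modulo 25 to $10+i/N$, $6+i/N$ and $19+i/N$ respectively.

The clock has $L$ *levels*, each with $50m$ sites. The $j$th site of a level has *birth times* $j/m+50\mathbb Z$ and update times $j/m+25\mathbb Z$. Its *age* at time $t$ is the time since its latest birth, and lies in $[0,50)$.

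Each birth has a *label* in $\{1,2\}$. The labels of the $\Lambda N$ births in $(k,k+1]$, listed by level and time, form *word $k$*. We choose the labels so that any two words with $-100\le k\le T+100$ differ in at least a quarter of their positions. This is possible because Gilbert's greedy construction [6] gives at least $e^{\Lambda N/8}$ such words.

The *nominal spin* $\xi_v(t)$ of a clock site is the label of its latest birth if its age is less than 25, and is 0 otherwise.

The machine has $n_0=(300+50\Lambda)N$ sites, each with one update time in $(0,25]$. Divide this interval into $K=25/\zeta$ *cells* $((k-1)\zeta,k\zeta]$. A *placement* is an injection $\iota$ from the sites of the machine to $[n]$. It *suits* a scan order if that order visits the sites of earlier cells before those of later cells.

Let $B=2(2K^2)^{300+50\Lambda}$. Given a large $n$, choose $N$ so that $Bn_0\le n\le2Bn_0$.

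**Lemma 5** *There is a family $\mathcal F$ of placements such that every order is suited by some member, and the images of distinct members share fewer than $N$ sites.*

*Proof.* Take $K^{n_0}n^2$ independent uniform injections. Each suits a given order with probability at least $K^{-n_0}$. So the first property fails with probability at most $n!\,e^{-n^2}$.

Two images share at least $N$ sites with probability at most $\binom{n_0}N(n_0/n)^N\le2^{n_0}B^{-N}$. So the second property fails with probability at most $n^4(2K^2)^{n_0}B^{-N}=n^42^{-N}$. Both bounds tend to 0. □

When $\iota\in\mathcal F$ is fixed, we identify the sites of the machine with their images.

### 4.2 Reading the time

Let $\omega_v(t)$ be 0 when the age of $v$ is within 1 of a multiple of 25, be 1 when it is at least 2 from every such multiple, and be linear in between. Let $\varphi_v(t)$ be 0 for ages outside $[8,34]$, be 1 for ages in $[9,33]$, and be linear in between. With sums over clock sites, define
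$$
d(\iota,t,x)=\mathrm{dist}(t,[0,T])+\frac1{\Lambda N}\Bigl(\#\{v\notin\mathrm{im}\,\iota:x_v\ne0\}+\sum_v\omega_v(t)1[x_v\ne\xi_v(t)]\Bigr),
$$
$$
\Phi(\iota,t,x)=\frac1{\Lambda N}\sum_v\varphi_v(t)1[x_v\ne0]-\frac{33}2 .
$$
We say that $x$ *shows* $(\iota,t)$, where $\iota\in\mathcal F$, if $\Phi(\iota,t,x)=0$ and $d(\iota,t,x)<1/10$.

A site is *open* at $(\iota,t)$ if it is an amplifier site, or a clock site with a birth time within 1 of $t$. Neither $d(\iota,t,\cdot)$ nor $\Phi(\iota,t,\cdot)$ depends on the spins of open sites.

The function $d$ is 5-Lipschitz in $t$. Also,
$$\partial_r\Phi(\iota,r,x)\ge1-d(\iota,t,x)\qquad\text{for }|r-t|\le6.\tag{5}$$
To see this, note that $\Lambda N\,\partial_r\Phi$ is the number of nonzero spins with age in $(8,9)$ at time $r$, minus the number with age in $(33,34)$. All these sites have $\omega_v(t)=1$. The first group has $\Lambda N$ sites, all with $\xi_v(t)\ne0$, and the second has $\xi_v(t)=0$.

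**Lemma 6** *Let $x$ show $(\iota,t)$ and let $x'$ show $(\iota',t')$. Suppose that $x'_v\in\{0,x_v\}$ for all $v$, except possibly for one site that is open at $(\iota,t)$. Then $\iota'=\iota$ and $t'\ge t$. In particular, a configuration shows at most one pair.*

*Proof.* The configuration $x'$ has more than $20\Lambda N$ nonzero spins in the image of $\iota'$, and fewer than $\Lambda N/10$ outside the image of $\iota$. By Lemma 5, $\iota'=\iota$.

Suppose that $|t'-t|\ge6$. Then $[t'-23,t'-2]$ contains an interval of length 2 which is disjoint from $[t-25,t]$ and has distance at least 2 from $t+25\mathbb Z$. Choose $(k,k+1]$ inside it, with $k$ an integer, and consider the $\Lambda N$ sites born in $(k,k+1]$.

These sites have $\omega_v(t)=\omega_v(t')=1$. On them, $\xi(t')$ is word $k$, while $\xi(t)$ is either a different word or identically zero. Now $x'$ agrees with word $k$ in more than $0.9\Lambda N$ positions, so $x$ does in more than $0.9\Lambda N-1$. But $x$ agrees with $\xi(t)$ in more than $0.9\Lambda N$ positions. This contradicts the choice of the words.

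Hence $|t'-t|<6$. The hypothesis gives
$$\Phi(\iota,t,x')\le\Phi(\iota,t,x)=0=\Phi(\iota,t',x').$$
By (5), applied to $x'$ at time $t'$, we have $t\le t'$. □

### 4.3 The rule

For any $\iota\in\mathcal F$, time $t$ and configuration $x$, we now define base distributions and a function $U$. Let $\psi(r)$ be 1 for $r\le1$, be 0 for $r\ge2$, and be linear in between.

Sites outside the image of $\iota$ are idle. The amplifiers use their local times and the amplitudes
$$A=\psi(40d),\qquad\hat A=\psi(80d).$$
The function $U$ is the sum of their functions (4). Note that $\hat A>0$ implies $A=1$.

The levels of the clock work on separate scales
$$\sigma_\ell=\delta^{2\ell},\qquad r_\ell=\delta^{2\ell-1}.$$
The gauges of *level 0* are those of the amplifiers. For $1\le\ell\le L$, each birth time $t_0$ of each site $v$ of level $\ell$ gives a gauge of level $\ell$. It has statistic $1[x_v=0]/N$, slot $[t_0-1/m,t_0]$, initial value $1/N$, final value 0 and margin $\sigma_\ell$. Summing over the gauges of level $\ell$, put
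$$Y_\ell=\sum we,\qquad E_\ell=\sum|e|.$$
For $1\le\ell\le L$, define
$$R_\ell=d+E_0+\dots+E_{\ell-1},\qquad A_\ell=\psi(R_\ell/r_\ell),$$
$$\theta_\ell=t+\frac\beta2\left(\frac{Y_0}\Lambda+1[\ell\ge2]\frac{Y_{\ell-1}}\lambda\right).$$
Let $v$ be a site of level $\ell$, and let $t_0$ be its birth time nearest to $t$. Its base distribution gives probability
$$A_\ell\,\psi\bigl(|t_0-\theta_\ell|/(3\sigma_\ell)\bigr)\tag{6}$$
to the label of that birth, and the remaining probability to spin 0.

Thus each level has a narrow pulse centred at $\theta_\ell$. The births in one level do about half the work of moving the pulse of the next. A pulse is switched off when the errors at earlier levels are too large. This is cheap, because its width is much smaller than $r_\ell$.

**Lemma 7** *Let $h_0=h$, and let $h_\ell=\lambda$ for $\ell\ge1$.*

*(a) For $0\le\ell\le L$, we have $|\partial_tE_\ell|=O(1)$ and $|\partial_tY_\ell+h_\ell|\le2E_\ell/\sigma_\ell$.*

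*(b) If some $A_\ell>0$, then $R_1<2\delta$ and $A=\hat A=1$. Every site that is not open is idle.*

*(c) If $R_\ell\le2r_{\ell+1}$, then (6) equals 1 for every site of level $\ell$ with $|t_0-t|\le2\sigma_\ell$.*

*Proof.* At almost every time, the nominal values of level $\ell$ fall at total rate $h_\ell$. So (3) gives the bound for $Y_\ell$. Level 0 has $O(1)$ gauges of positive weight. A level $\ell\ge1$ has $O(\sigma_\ell m)$ of them, each with $|\bar D-D|\le1/N$ and $|\partial_tw|\le1/\sigma_\ell$. This gives the bound for $E_\ell$.

For the other parts, use $|\theta_\ell-t|\le R_\ell/\lambda$. If $A_\ell>0$, then $d\le R_1\le R_\ell<2\delta$. In that case (6) vanishes unless $|t_0-t|<6\sigma_\ell+2\delta/\lambda<1$. This proves (b). If $R_\ell\le2r_{\ell+1}=2\delta\sigma_\ell$, then $A_\ell=1$ and $|\theta_\ell-t|\le\sigma_\ell$. This proves (c). □

We can now specify the rule. If $x$ shows $(\iota,t)$, we use the base distributions and the value of $U$ just defined. If $x$ shows no pair, every site is idle and $U(x)=0$.

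Call $x$ *active* if it shows a pair with $d<1/20$. Every site is idle in a configuration that is not active.

**Lemma 8** *The rule satisfies the hypotheses of Lemma 3. If $x$ shows $(\iota,t)$, then $\nu_v$ is the distribution of Section 3 at amplifier sites, and equals $b_v$ at all other sites.*

*Proof.* Suppose that $v$ is not idle in $x$. Then $x$ shows some $(\iota,t)$ at which $v$ is open. So every $x\to^vc$ shows the same pair, with the same $d$. The formula for $b_v$ does not involve $x_v$: for a clock site it uses only $d$ and the gauges of earlier levels. This proves (i). It also proves the description of $\nu_v$, since $U$ does not depend on the spin of an open clock site.

For (ii), we may assume that the cycle contains an active configuration. Between one active configuration and the next, every move except possibly the first writes spin 0. By Lemma 6, the placement shown is unchanged and the time shown does not decrease. Since the cycle is closed, all its active configurations show the same pair $(\iota,t)$.

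It follows that no move of the cycle writes a nonzero spin at a site that is not open at $(\iota,t)$. Such sites are therefore constant. Hence every configuration on the cycle shows $(\iota,t)$, with the same $d$, $A$ and $\hat A$.

The base distributions at the $G_i$ and $Z_i^j$ are thus constant. The one at $H_i$ depends on $1[G_i=2]$ only if $\hat A>0$ and $4<s<9$. But then $A=1$, so spin 2 has base probability zero at $G_i$, and this indicator is constant.

If $d\ge2\delta$, all clock sites are idle throughout the cycle. Otherwise $A=\hat A=1$, and Lemma 4(d) shows that $E_0$ and $Y_0$ are constant. So $R_1$ and $\theta_1$ are constant.

Suppose inductively that $R_\ell$ and $\theta_\ell$ are constant, so that the base distributions of level $\ell$ are constant. If $R_\ell>2r_{\ell+1}$, then all later levels are idle throughout the cycle. Otherwise, by Lemma 7(c), every site read with positive weight by a gauge of level $\ell$ has a point mass as its base distribution. Its spin is therefore constant. So $E_\ell$ and $Y_\ell$ are constant, and the induction continues. □

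## 5 The bound on $\alpha''$

Fix $\iota$. Write $\nu_v(t,x)$ for the distributions described in Lemma 8, computed from the formulas of Section 4.3 at an arbitrary time $t$. Their *speed* is
$$V(t,x)=\frac1N\sum_v\|\partial_t\nu_v(t,x)\|.$$
When $d$ is small, one spin change moves the time shown by at most about $1/(\Lambda N)$. So we need the speed to be less than $\Lambda$.

**Lemma 9** *For every $x$ and almost every $t$, we have $V\le\Lambda-\eta/50$. Where $R_1\ge2\delta$, we have $V=O(1)$.*

*Proof.* Where $R_1\ge2\delta$, the clock sites are idle. The amplitudes $A$ and $\hat A$ are $O(1)$-Lipschitz in $t$, so Lemma 4(a) gives $V=O(1)$. This is at most $\Lambda-1$ if $\Lambda$ is large.

Suppose that $R_1<2\delta$. Then $A=\hat A=1$ near $t$, and $E_0<2\delta$. By Lemma 4(b), the 75 amplifiers together contribute at most $h-\eta/20+o(1)$.

A level of the clock contributes nothing where $A_\ell=0$. Where $A_\ell>0$, we differentiate (6). Birth times are spaced $1/m$ apart, and the pulse has total variation 2 and width $12\sigma_\ell$. So the level contributes at most
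$$(2\lambda+o(1))\,|\partial_t\theta_\ell|+O(\sigma_\ell/r_\ell)\,|\partial_tR_\ell| .$$
The last term is $O(L\delta)=o(1)$. Since $A_\ell>0$, we have $E_{\ell-1}<2r_\ell=2\delta\sigma_{\ell-1}$. Lemma 7(a) now gives
$$\partial_t\theta_\ell=1-\frac{\beta h}{2\Lambda}-\frac\beta2\,1[\ell\ge2]+o(1),$$
which is positive. The whole clock therefore contributes at most $2\Lambda-\beta h-\beta(\Lambda-\lambda)+o(1)$. Adding the amplifiers,
$$V\le\Lambda+(1-\beta)(\Lambda+h)+\lambda-\frac\eta{20}+o(1)\le\Lambda-\frac{3\eta}{100}+o(1).\qquad\square$$

**Lemma 10** *For every site $v$ and every $(x,x')\in S_v$,*
$$\sum_{j}\mathrm{d_{TV}}(\nu_j(x,\cdot),\nu_j(x',\cdot))\le\beta+o(1).$$

*Proof.* The sum is zero if neither configuration is active. So suppose that $x$ is active and shows $(\iota,t)$.

We first compare the clock distributions of $x$ and $x'$ at the same time $t$. Each $R_\ell$ changes by $O(1/N)$. The change in $A_\ell$ therefore contributes $O(\sigma_\ell m)\cdot O(1/(Nr_\ell))=O(\delta)$, and the total over all levels is $o(1)$. A change $\Delta\theta_\ell$ contributes at most $(2\lambda+o(1))N|\Delta\theta_\ell|$. There are now three cases.

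*Case 1: $v$ is an amplifier site.* Then $x'$ also shows $(\iota,t)$, with the same $d$. Use the notation of Lemma 4(c). Unless $A=\hat A=1$, the clock is idle in both configurations and the sum is $I\le3/4$.

If $A=\hat A=1$, each of the $L$ centres $\theta_\ell$ moves by at most $\beta J/(2\Lambda N)$. Since $L\lambda=\Lambda$, the sum is at most $I+\beta J+o(1)$. This is at most $\beta+o(1)$, because $\beta>1-\eta/5$.

*Case 2: $v$ is an open clock site, of level $\ell$.* Again $x'$ shows $(\iota,t)$ with the same $d$, so the amplifiers are unaffected. The only centre that can move is $\theta_{\ell+1}$, if $\ell<L$, and it moves by at most $\beta/(2\lambda N)$. The sum is at most $\beta+o(1)$.

*Case 3: $v$ is not open.* No gauge with positive weight at time $t$ reads $v$. At time $t$, both $d$ and $\Phi$ change by at most $1/(\Lambda N)$. By (5) and the Lipschitz bound on $d$, the configuration $x'$ shows $(\iota,t')$ for some $t'$ with
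$$|t'-t|\le\frac1{(1-d(\iota,t,x'))\,\Lambda N}.$$
We pass from $(t,x)$ to $(t,x')$, and then move the time to $t'$.

If $d(\iota,t,x)\ge3\delta$, then $R_1\ge2\delta$ throughout. By Lemma 4(a) and Lemma 9, each of the two steps contributes $O(1/\Lambda)$. The sum is at most $1/2$ if $\Lambda$ is large.

If $d(\iota,t,x)<3\delta$, then $A=\hat A=1$ throughout, and the first step contributes $o(1)$. By Lemma 9, the second contributes at most
$$\frac{\Lambda-\eta/50}{(1-4\delta)\Lambda}=1-\frac\eta{50\Lambda}+o(1)\le\beta+o(1).\qquad\square$$

Put $\gamma=(1-\beta)/3$. We fix $\delta$ so that the bound in Lemma 10 is at most $1-2\gamma$ for all large $N$.

## 6 The bound on the mixing time – proof of Theorem 1

Let $t_*=\lfloor T/25\rfloor$, and let $\mathbf 0$ be the all-zero configuration.

**Lemma 11** *For every scan order there is an initial configuration from which, after $t_*$ scans with the updates $\nu_v$, the configuration differs from $\mathbf 0$ with probability at least $0.99$.*

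*Proof.* Choose $\iota\in\mathcal F$ to suit the order. Associate the $j$th scan with the time interval $(25(j-1),25j]$, and regard its visit to a machine site as occurring at that site's update time in this interval. The scans then pass through consecutive cells of length $\zeta$, although the order within a cell is arbitrary.

We compare the scan with an *ideal process*. In this process, a clock site takes its nominal spin at each update time. An amplifier site draws its spin from its schedule at the update time, using fresh randomness. All other sites stay at 0. We start this process from $\mathbf 0$ at time $-100$, and use its state at time 0 as a random initial configuration for the scan. The order within a cell does not affect the ideal process, since $G_i$ and $H_i$ lie in different cells.

Let $t\in[0,T]$ be the end of a cell, and consider a gauge of level 0 with positive weight at $t$. In the ideal process, its statistic is an average of $N$ independent variables in $[0,1]$, with mean $\bar D+O(1/N)$. This is immediate from the schedules except for the following two gauges.

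- Just before its update in the slot $[10,11]$, the site $G_i$ has spin 2 with probability $1/2$. The event that $G_i=2$ and $H_i\ne2$ has probability $1/4$. This gives the initial value $\frac12-\frac{5\eta}{16}$.
- After that update, $G_i=0$ with probability $1/2$, independently of $H_i$. Also $H_i\neq2$ with probability $3/4$. So $y/2$ has mean $3/16$ near the slot $[14,15]$.

By Hoeffding's inequality [9], such an average differs from its mean by more than $\zeta$ with probability at most $2e^{-2\zeta^2N}$. There are $O(T/\zeta)$ averages to consider. So with probability at least $0.99$, none of them does. Assume that this event holds.

Consider any configuration $x$ of the ideal process during a cell that ends at a time $t\le T$. Only $O(\zeta N)$ sites of each level or amplifier are updated in a cell. Hence
$$d(\iota,t,x)=0,\qquad\Phi(\iota,t,x)=O(\zeta),\qquad E_\ell=O(\zeta)\quad(0\le\ell\le L).$$
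By (5), $x$ shows $(\iota,t')$ for some $t'=t+O(\zeta)$. By Lemma 7(a), every $R_\ell$ is $O(L\zeta)$ at time $t'$. We choose $\zeta$ so small that every $R_\ell$ is at most $2r_{L+1}$, and every time in the cell is within $\sigma_L$ of $t'$. In particular, $A=\hat A=1$.

We claim that the rule performs the next update exactly as the ideal process does.

- A clock site at a birth time receives its label, by Lemma 7(c).
- A clock site at any other update time is not open, so it is idle. Sites outside the machine are also idle.
- Each amplifier schedule is constant within distance 1 of its update times, so the base distribution is the ideal one. At a site $Z_i^j$ it is a point mass, so the tilt has no effect. At $G_i$ and $H_i$ the tilt has a factor $az_1$. This vanishes because, in the ideal process, $z_1=0$ for local times in $[0,18]$.

The scan and the ideal process can therefore be coupled so that they agree for $t_*$ scans on the event above. The final configuration of the ideal process is not $\mathbf 0$. Averaging over the initial configuration gives the lemma. □

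The configuration $\mathbf 0$ shows no pair, so the updates $\nu_v$ never leave it.

Now apply Lemma 3, which is permitted by Lemma 8. For fixed $n$ there are finitely many configurations and orders, and $t_*$ is finite. So for large $k$, the heat-bath updates of $\pi=\pi_k$ have the following properties.

First, $\alpha''\le1-\gamma$, by Lemma 10. Second, for every order there is a configuration $x$ with
$$P_\to^{t_*}(x,\mathbf 0)\le0.1,\qquad P_\to^{t_*}(\mathbf 0,\mathbf 0)\ge0.9 .$$
The distributions $P_\to^{t_*}(x,\cdot)$ and $P_\to^{t_*}(\mathbf 0,\cdot)$ are at distance at least $0.8$, so they cannot both be within $1/4$ of $\pi$. The distance to $\pi$ never increases, and hence $\tau(\mathcal M_\to,1/4)>t_*$. Since $N=\Omega(n)$, this proves Theorem 1. □

## 7 Rapid mixing for $\alpha''<1/2$

We now prove Proposition 2. Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\pi)$. For $f:\Omega^+\to\mathbb R$, put
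$$\Psi_i(f)=\sum_{x,x'}\pi(x)P^{[i]}(x,x')\,|f(x)-f(x')|,\qquad\Psi(f)=\sum_i\Psi_i(f).$$

**Lemma 12** *For every $j$ and $f$, we have $\Psi_j(P^{[j]}f)=0$ and*
$$\sum_{i\ne j}\max\{0,\Psi_i(P^{[j]}f)-\Psi_i(f)\}\le2\alpha''\,\Psi_j(f).$$

*Proof.* The function $g=P^{[j]}f$ does not depend on the spin at $j$, which gives the first claim. Fix $i\ne j$ and let
$$\phi(x)=\sum_c\mu_i(x,c)\,\mathrm{sgn}\bigl(g(x)-g(x\to^ic)\bigr).$$
Reversibility of $P^{[i]}$ gives $\Psi_i(g)=2\langle g,\phi\rangle$ and $\Psi_i(f)\ge2\langle f,\phi\rangle$. Therefore
$$\Psi_i(g)-\Psi_i(f)\le2\langle g-f,\phi\rangle=-\sum_{x,x'}\pi(x)P^{[j]}(x,x')\,(f(x)-f(x'))(\phi(x)-\phi(x')).$$
For $(x,x')\in S_j$, the signs in the definitions of $\phi(x)$ and $\phi(x')$ agree. So $|\phi(x)-\phi(x')|\le2\,\mathrm{d_{TV}}(\mu_i(x,\cdot),\mu_i(x',\cdot))$. Take absolute values and sum over $i$. □

Number the sites in scan order. If the current distribution has density $f_0$ with respect to $\pi$, then the densities during the next scan are $f_j=P^{[j]}f_{j-1}$.

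For $i\ne j$, let $e_{ij}=\max\{0,\Psi_i(f_j)-\Psi_i(f_{j-1})\}$. Put $F=\sum_{i>j}e_{ij}$ and $F'=\sum_{i<j}e_{ij}$. By Lemma 12,
$$F+F'\le2\alpha''\sum_j\Psi_j(f_{j-1})\le2\alpha''\,(\Psi(f_0)+F).$$
Since $\Psi_i(f_i)=0$ and $2\alpha''<1$, we obtain $\Psi(f_n)\le F'\le2\alpha''\Psi(f_0)$. Every density has $\Psi\le2n$. So after $t$ scans the density $f$ satisfies $\Psi(f)\le2n(2\alpha'')^t$.

Let $\mathcal W$ be the transport distance for the Hamming metric. For a 1-Lipschitz function $\phi$, reversibility gives $|\langle f,\phi-P^{[i]}\phi\rangle|\le\Psi_i(f)/2$. By Kantorovich duality, $\mathcal W(f\pi,(f\pi)P)\le\Psi(f)/(2n)$.

By path coupling [2], $P$ contracts $\mathcal W$ by the factor $1-(1-\alpha'')/n$. The triangle inequality now gives
$$\mathrm{d_{TV}}(f\pi,\pi)\le\mathcal W(f\pi,\pi)\le\frac{\Psi(f)}{2(1-\alpha'')}\le2n(2\alpha'')^t .$$
This proves Proposition 2. □

## References

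[1] A. Blanca and M.T. Rafid, Optimal mixing of the systematic scan dynamics via approximate tensorization of entropy, arXiv:2609.05750, 2026.

[2] R. Bubley and M. Dyer, Path coupling: a technique for proving rapid mixing in Markov chains, *FOCS* 1997, 223–231.

[3] M. Dyer, L.A. Goldberg and M. Jerrum, Dobrushin conditions and systematic scan, ECCC Report TR05-075, Revision 1, 2006.

[4] M. Dyer, L.A. Goldberg and M. Jerrum, Matrix norms and rapid mixing for spin systems, *Annals of Applied Probability* **19** (2009), 71–107.

[5] J. Gaitonde and E. Mossel, Comparison theorems for the mixing times of systematic and random scan dynamics, arXiv:2410.11136.

[6] E.N. Gilbert, A comparison of signalling alphabets, *Bell System Technical Journal* **31** (1952), 504–522.

[7] T.P. Hayes, A simple condition implying rapid mixing of single-site dynamics on spin systems, *FOCS* 2006, 39–46.

[8] B. He, C. De Sa, I. Mitliagkas and C. Ré, Scan order in Gibbs sampling: models in which it matters and bounds on how much, *NeurIPS* 2016; arXiv:1606.03432.

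[9] W. Hoeffding, Probability inequalities for sums of bounded random variables, *Journal of the American Statistical Association* **58** (1963), 13–30.

[10] G.O. Roberts and J.S. Rosenthal, Surprising convergence properties of some simple Gibbs samplers under various scans, *International Journal of Statistics and Probability*, 2015.
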